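# Self-Selected Slow Clusters in the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Sherrington–Kirkpatrick model, with zero-mean Gaussian couplings and a uniform field, whose spins form finitely many extensive clusters with disparate time-scales. The clusters have prescribed sizes and positive temperatures, in any order. The system selects the partition that minimises its free energy for the given couplings. We prove that the limiting free energy is given by a sup–inf of a one-site functional, whose Parisi function need only be piecewise monotone, and we obtain a similar formula for a prescribed partition. For two clusters at nearly equal temperatures we evaluate both formulas to first order. This yields the Shannon entropy of a prescribed fraction of the spins in the ordinary Gibbs state at every positive temperature. In zero field, selection lowers the free energy to first order in the temperature difference if and only if $T<T_{\rm sg}$. In zero field at $T\ge T_{\rm sg}$, all clusters of a given extensive size, however chosen, have the same entropy to leading order.

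## 1. Introduction

Parisi's solution [1] of the Sherrington–Kirkpatrick (SK) model [2], proved by Guerra [3] and Talagrand [4], resembles a system whose parts equilibrate one after another, each at its own temperature. Coolen and van Mourik [5,6] took this resemblance literally. Extending a formalism for slowly evolving bonds [7], they divided the spins into clusters with disparate time-scales, the slower ones being hotter. A replica calculation with ergodic levels then gave the Parisi scheme, with slow clusters of vanishing relative size and entropy. They expected membership of a cluster to depend on the couplings, but held it fixed and deferred the selection problem. The rigorous multi-temperature solutions in [8,9] concern slow couplings and ordered temperatures. Rényi entropies of subsets of SK spins have been studied non-rigorously in [10].

In this paper we ask what the system gains by choosing its own clusters, whether the slow ones are hotter or colder than the rest, and how much the choice can change the entropy of a cluster. We treat one level at a time. This use of uniform concentration comes from the generalised TAP theory of Subag [11] and Chen, Panchenko and Subag [12], which is the closest earlier method, and from Huang and Sellke [13]. The martingale form of the Parisi functional is adapted from [14,15].

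Section 2 describes the scheme, and section 3 states the results for the SK-model. Sections 4 and 5 prove the free energy formula, and section 6 evaluates it near equal temperatures. Section 7 discusses the resulting picture and what remains open.

## 2. Systems that Select Their Time Scales

Give each site $i\le N$ a level $\kappa_i\in\{1,..,L\}$, level 1 being the slowest. Level $\ell$ consists of the sites $I_\ell$, with Ising spins $\vec\sigma_\ell$ and temperature $T_\ell=1/\beta_\ell$. For a Hamiltonian $\mathcal H$ put
$$X_{L+1}=-\mathcal H,\qquad X_\ell=T_\ell\log\sum_{\vec\sigma_\ell}e^{\beta_\ell X_{\ell+1}},\qquad X_0=\max_\kappa X_1, \tag{1}$$
where the maximum is over partitions with given sizes $|I_\ell|$. Thus $-X_1$ is the free energy of [5], and $-X_0$ is the free energy after selection. Iterating the Gibbs variational principle gives
$$X_1=\max_\nu\Psi(\nu),\qquad \Psi(\nu)=-\langle\mathcal H\rangle_\nu+\sum_\ell T_\ell\,S_\nu(\vec\sigma_\ell\,|\,\vec\sigma_1,..,\vec\sigma_{\ell-1}), \tag{2}$$
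where $\nu$ runs over laws of the spins and $S$ is Shannon entropy.

Take $L=2$, $T_2=T$ and $T_1=T+\delta$. Let $Z$ be the ordinary partition function at $T$. Let $S^{(m)}(I)$ and $S(I)$ be the Rényi and Shannon entropies of the spins in $I$ under the ordinary Gibbs state. With $m=T/T_1$, equations (1) and (2) give
$$X_1=T\log Z+\delta\,S^{(m)}(I_1)\ \ge\ T\log Z+\delta\,S(I_1). \tag{3}$$
Selection therefore looks for the cluster of largest Rényi entropy if $\delta>0$, and of smallest if $\delta<0$.

## 3. The SK-model

From now on, with independent standard Gaussians $g_{ij}$ and $J$ symmetric,
$$-\mathcal H(\sigma)=H(\sigma)+h\sum_i\sigma_i,\qquad H(x)=\frac1{\sqrt{2N}}\sum_{i,j}g_{ij}x_ix_j=\tfrac12\,x\cdot Jx,$$
so that $T_{\rm sg}=1$. We fix $L$, $h\in\mathbb R$ and $T_1,..,T_L>0$, and let $|I_\ell|/N\to\epsilon_\ell>0$. The disorder average is $\mathbb E$, auxiliary averages are $E$, and $s(a)$ is the entropy of an Ising spin with mean $a$.

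Let $\zeta\ge0$ be a step function on an interval and $f$ a Lipschitz function on $\mathbb R^d$. To a step of height $m$ and length $t$ associate the map $f\mapsto m^{-1}\log Ee^{mf(\cdot+\sqrt t z)}$, with $z$ standard Gaussian (a plain average if $m=0$). Applying these maps, last step first, defines $\mathcal E_\zeta f$. For $d=1$ put $P_\zeta f=\mathcal E_\zeta f-\frac12\int\zeta$. A superscript indicates the interval. Then $\Phi(t,\cdot)=P^{[t,t']}_\zeta f$ solves
$$\partial_t\Phi+\tfrac12\Phi''+\tfrac12\zeta\,(\Phi'^2-1)=0. \tag{4}$$
For 1-Lipschitz $f$ it follows that $P_\zeta f$ is non-increasing in $\zeta$ and Lipschitz in $\zeta\in L^1$. In particular it extends to all bounded $\zeta$. We also put
$$\hat f(a)=\inf_y\,[f(y)-ay],\qquad K_\lambda f(y)=\max_{|a|\le1}\,[ay+\hat f(a)+\lambda(a^2-1)].$$
These are applied only to even convex $f$ with $f(y)-|y|$ bounded, so $\hat f$ is continuous on $[-1,1]$. The function $f_T(y)=T\log2\cosh(y/T)$ satisfies $\hat f_T=Ts$ and $P_{1/T}f_T=f_T$.

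The order parameters are:

- points $0=c_0\le c_1\le..\le c_{L+1}=1$, where $[c_r,c_{r+1}]$ is called *stage* $r$;
- a step function $\zeta\ge0$ that is non-decreasing within each stage, but may drop between stages;
- multipliers $\lambda,\mu\in\mathbb R^L$.

Writing $P^r$ for the operator on stage $r$, define
$$\phi^\ell_\ell=P^\ell_{\zeta\wedge\beta_\ell}f_{T_\ell},\qquad \phi^\ell_r=P^r_\zeta K_{\lambda_{r+1}}\phi^\ell_{r+1}\quad(1\le r<\ell),$$
$$\Theta_r=\tfrac12\int_{c_r}^{c_{r+1}}(1-t)\zeta(t)\,dt+\lambda_{r+1}(1-c_{r+1}),\qquad\lambda_{L+1}=0,$$
$$\mathcal P^{\rm sel}=P^0_\zeta\Big[\max_\ell\,(K_{\lambda_1}\phi^\ell_1+\mu_\ell)\Big](h)-\sum_\ell\epsilon_\ell\mu_\ell+\sum_{r=0}^L\Theta_r,$$
$$\mathcal P^{\rm fix}=\sum_\ell\epsilon_\ell\,P^0_\zeta K_{\lambda_1}\phi^\ell_1(h)+\sum_{r=0}^L\Theta_r .$$

**Theorem 1.** *For any order of the temperatures, in mean and in probability,*
$$\frac{X_0}N\to p^{\rm sel}=\sup_c\,\inf_{\zeta,\lambda,\mu}\mathcal P^{\rm sel},\qquad \frac{X_1}N\to p^{\rm fix}=\sup_c\,\inf_{\zeta,\lambda}\mathcal P^{\rm fix},$$
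*where in the second limit the partition does not depend on the couplings.*

The ergodic free energy of [5] is the value of $-\mathcal P^{\rm fix}$ at $h=0$ and $\lambda=0$, with $\zeta=0$ on stage 0 and $\zeta=\beta_\ell$ on stage $\ell$.

For the second result we recall some facts about the ordinary model at $T=1/\beta$ [3,4,14,16]. The limit $p$ of $N^{-1}T\log Z$ is the minimum of $P_\zeta f_T(h)+\frac12\int(1-t)\zeta$ over non-decreasing $\zeta:[0,1]\to[0,\beta]$. The minimiser $\zeta^*$ is $\beta$ times the distribution function of the Parisi measure. With $\Phi$ the corresponding solution of (4), set
$$dY=\zeta^*\Phi'(t,Y)\,dt+dW,\quad Y_0=h,\qquad a_t=\Phi'(t,Y_t),\qquad U(t)=\int_t^1(Ea_{t'}^2-t')\,dt',$$
where $W$ is a Brownian motion. Then $a_t$ is a martingale, and the Parisi measure is carried by the minimisers of $U$.

Let $q$ be the largest minimiser of $U$, so that $a_t=\tanh\beta Y_t$ for $t\ge q$. For an event $A$ of probability $\epsilon$ define
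$$\Sigma(A,c)=E[s(a_c);A]+\tfrac12\beta^2\,[U(c)-U(q)],\qquad\Sigma(A)=\min_{q\le c\le1}\Sigma(A,c). \tag{5}$$
We write $\Sigma_0$ when $A$ is independent of $Y$. We write $\Sigma_-$ and $\Sigma_+$ when $A$ consists of the largest and of the smallest values of $|a_q|$ respectively, with ties broken by an independent random variable.

**Theorem 2.** *Let $L=2$, $\epsilon_1=\epsilon\in(0,1)$, $T_2=T$ and $T_1=T+\delta$. As $\delta\to0$,*
$$p^{\rm fix}=p+\delta\,\Sigma_0+o(\delta),\qquad p^{\rm sel}=p+\max(\delta\,\Sigma_-,\delta\,\Sigma_+)+o(\delta).$$
*If $h=0$ and $T\ge1$, then $0<\Sigma_-=\Sigma_0=\Sigma_+$. In all other cases $0<\Sigma_-<\Sigma_0<\Sigma_+$.*

Using (3) with both signs of $\delta$ gives at once:

**Corollary.** *In the ordinary Gibbs state, $S(I)/N\to\Sigma_0$ in probability for any prescribed set $I$ of $\lfloor\epsilon N\rfloor$ sites. With probability tending to one, all sets of this size simultaneously satisfy*
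$$\Sigma_--o(1)\le S(I)/N\le\Sigma_++o(1).$$

## 4. The Upper Bound

We treat both cases of Theorem 1 together, writing $X$ and $\mathcal P$ for either. Since $X$ is $\sqrt N$-Lipschitz in $g$, it suffices to prove bounds that hold with probability tending to one (w.h.p.). In doing so we may assume $\|J\|_{\rm op}\le3$.

For other matrices $\|\cdot\|$ is the Frobenius norm. For an integer $1/\eta$, we denote by $[b]$ the rounding of $b$ to the grid $\mathbb G=\eta\mathbb Z\cap[-1,1]$. For a function $F$ of a vector whose coordinates on the levels below $r$ are fixed, put
$$\mathsf T_r[F]=T_r\log\sum_{\text{level }r}\exp\Big(\beta_r\max_{\text{levels}>r}F\Big),\qquad\mathsf T_0[F]=\max F .$$
Finally let $\Lambda_r(b)=\sum_{i:\kappa_i\ge r}\hat\phi^{\kappa_i}_r(b_i)$, so that $\Lambda_{L+1}=0$.

**Lemma 1.** *Fix the order parameters and $\gamma>0$. There is a constant $C'$ such that w.h.p. the following hold for all allowed partitions.*

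*(a) Let $1\le r\le L$. Let $b\in[-1,1]^N$ have any finitely supported law under which its coordinates are $\pm1$ on levels $\le r$ and constant on levels $<r$. With $a=\langle b\rangle$,*
$$\langle H(b)+\Lambda_{r+1}(b)\rangle+T_rS(b|_{I_r})\le H(a)+\Lambda_r(a)+N(\Theta_r+\gamma)+C'd,$$
*where $d=\|\mathrm{Cov}\,b\|+\big||a|^2-Nc_r\big|+\big\langle\big||b|^2-Nc_{r+1}\big|\big\rangle$.*

*(b) For all $b\in[-1,1]^N$,*
$$H(b)+h\sum_ib_i+\Lambda_1(b)\le N\Big(\mathcal P-\sum_{r\ge1}\Theta_r+\gamma\Big)+C'\big||b|^2-Nc_1\big| .$$

*Proof.* (a) Put $\Delta=c_{r+1}-c_r$ and $B=1/\eta$, with $\eta$ small. First fix the partition and a vector $a\in\mathbb G^N$ that is $\pm1$ on levels $<r$. Let $b\in\mathbb G^N$ agree with $a$ there and be $\pm1$ on $I_r$. With $u=b-a$, and $y\in\mathbb R^N$ to be chosen, set
$$F_a(b)=H(u)+y\cdot u+\Lambda_{r+1}(b)+\lambda_{r+1}(|b|^2-N)-\tfrac14BN\big(|u|^2/N-\Delta\big)^2 .$$

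We bound $\mathbb E\mathsf T_r[F_a]$ by Guerra's interpolation [3]. Attach to each step of $\zeta$ in stage $r$ a Gaussian vector, whose variance per coordinate is the length of the step and whose exponent is its height. List variables $\omega_1,..,\omega_n$ in the following order:

1. the Gaussian vectors with exponent $\le\beta_r$;
2. $b|_{I_r}$, with exponent $\beta_r$;
3. the remaining Gaussian vectors;
4. the faster coordinates of $b$, with exponent $B$.

The exponents satisfy $0=m_0\le m_1\le..\le m_n=B$. Let $z$ be the sum of the Gaussian vectors, and $t_j$ the total variance of those among $\omega_1,..,\omega_j$.

In $F_a$, replace $H(u)$ by $\sqrt\vartheta H(u)+\sqrt{1-\vartheta}\,z\cdot u$ and multiply the last term by $\vartheta$. Integrate out $\omega_n,..,\omega_1$ by $m_j^{-1}\log\int e^{m_j(\cdot)}$, with counting measure for $b$, and apply $\mathbb E$. At $\vartheta=1$ the result is at least $\mathbb E\mathsf T_r[F_a]$. By Gaussian integration by parts, its derivative in $\vartheta$ is
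$$-\frac N2\int_0^\Delta t\,\zeta(c_r+t)\,dt-\frac N4\sum_{j=0}^{n-1}(m_{j+1}-m_j)\,\mathbb E\big\langle(u\cdot u'/N-t_j)^2\big\rangle_j .$$
Here $u,u'$ are two copies sharing $\omega_1,..,\omega_j$, and the self-overlap term has cancelled against the last term of $F_a$. The sum is non-negative and may be dropped.

At $\vartheta=0$ the sites decouple. A shift of the Gaussian variables shows that
$$\inf_{y_i}\ \mathcal E_\zeta\big[x\mapsto f(x)-a_ix\big](y_i)=\widehat{P_\zeta f}(a_i)+\tfrac12(1-a_i^2)\int\zeta . \tag{6}$$
For $\kappa_i>r$ we use (6) with $f=K_{\lambda_{r+1}}\phi^{\kappa_i}_{r+1}$, at a cost $\eta\log|\mathbb G|$.

For $\kappa_i=r$, let $\rho$ be the integral of $\zeta$ over the steps above $\beta_r$. These steps contribute $\frac12\rho u_i^2=\frac12\rho(1-a_i^2)-\rho a_iu_i$. We absorb the last term in $y_i$ and use (6) on the other steps, with $f=f_{T_r}$.

By Dini's theorem the infima are reached within $\gamma/2$ by values $y_i$ that are bounded independently of $a_i$ and $\eta$. Hence
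$$\mathbb E\mathsf T_r[F_a]\le\Lambda_r(a)+\tfrac12\int_{c_r}^{c_{r+1}}\zeta(t)\big[N(1-t+c_r)-|a|^2\big]dt+N\big(\tfrac\gamma2+\eta\log|\mathbb G|\big). \tag{7}$$

Let $Q_a$ be the supremum of $\langle F_a\rangle+T_rS(b|_{I_r})$ over laws with $\|\langle uu^{\sf T}\rangle\|\le\eta N$, when such laws exist. It is at most $\mathsf T_r[F_a]$, and it is $\eta\sqrt N$-Lipschitz in $g$. There are at most $(L|\mathbb G|)^N$ pairs $(\kappa,a)$. By Gaussian concentration, w.h.p. no $Q_a$ exceeds the right side of (7) by more than $CN\eta\sqrt{\log(1/\eta)}$.

Now take a law as in the statement with $d\le\eta^2N$, and round $a$ and $b$. For small $\eta$ the rounded law is allowed in $Q_{[a]}$. We have $\langle H(b-a)\rangle=\langle H(b)\rangle-H(a)$ and $y\cdot\langle u\rangle=O(\eta N)$. Moreover
$$|b-a|^2=|b|^2-|a|^2-2a\cdot(b-a),\qquad\langle(a\cdot(b-a))^2\rangle\le Nd,$$
so the last term of $F_{[a]}$ has mean $O(\eta N)$. By continuity of the $\hat\phi$, the claim follows for small $\eta$. If $d>\eta^2N$, it holds for large $C'$ because all other terms are $O(N)$.

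(b) Use the same interpolation on stage 0, with $a=0$, $y_i=h$, and all of $b$ at exponent $B$. In the selected case add $\sum_i\mu_{\kappa_i}$ to $F_a$, and also sum freely over $\kappa$ at exponent $B$. The decoupled sites give the $P^0_\zeta$ term of $\mathcal P$. The maximum concentrates, and rounding is as before. ∎

Let $p'>\sup\inf\mathcal P$. For each $c$ choose parameters with $\mathcal P\le p'$, and take the open $\ell^1$-ball around $c$ of radius $\gamma/C'$. Finitely many of these balls, with centres $c^1,..,c^k$, cover the compact set of ordered $c$. We work on the event that Lemma 1 holds for all $k$ choices.

Fix a partition and a maximiser $\nu$ in (2). We use the pinning lemma [17]: given any conditioning, one can condition further on the spins at $n$ or fewer fixed sites so that $\langle\|\mathrm{Cov}\,\sigma\|^2\rangle\le2N^2/n$. Indeed, for independent uniform sites $i,i_1,..,i_n$, the successive conditional mutual informations between $\sigma_i$ and the $\sigma_{i_j}$ sum to at most $\log2$, and Pinsker's inequality applies.

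We thus obtain increasing $\sigma$-fields $\mathcal F_r$, each generated by the levels below $r$ and at most $Ln$ further spins. Their conditional means $\vec M_r$ and covariances $C_r$ satisfy $\langle\|C_r\|\rangle\le N\sqrt{2/n}$.

Since $|\vec M_{r+1}|^2-|\vec M_r|^2\ge2\vec M_r\cdot(\vec M_{r+1}-\vec M_r)$, the vector $(|\vec M_r|^2/N)_{r\le L}$ is nearly ordered. It lies in one of the balls outside a set whose $\nu$-probability vanishes as $n\to\infty$, uniformly in $N$. Let $j$ be the first such ball, with $j=0$ if there is none. Let $\nu_j$ be $\nu$ conditioned on $j$, with conditional means $\vec M^j_r$ and covariances $C_r^j$. Then
$$\Psi(\nu)\le\sum_j\nu(j)\Psi(\nu_j)+C\log(k+1),\qquad\Psi(\nu_0)\le CN .$$

For $j\ge1$, apply Lemma 1(a) to the law of $\vec M^j_{r+1}$ given $\mathcal F_r$, and Lemma 1(b) to $\vec M^j_1$. The sum telescopes, and the pinned spins cost at most $Cn$ in entropy:
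$$\Psi(\nu_j)\le N(p'+C\gamma)+Cn+2C'_j\sum_{r=1}^L\Big\langle\|C^j_r\|+\big||\vec M^j_r|^2-Nc^j_r\big|\Big\rangle_{\nu_j}.$$
As positive matrices,
$$\nu(j|\mathcal F_r)\,\big[C^j_r+(\vec M^j_r-\vec M_r)(\vec M^j_r-\vec M_r)^{\sf T}\big]\le C_r .$$
The averages of $\|C^j_r\|$ and $|\vec M^j_r-\vec M_r|^2$, taken also over $j$, are therefore at most $kN\sqrt{2/n}$. Under $\nu_j$ we also have $\sum_r||\vec M_r|^2-Nc_r^j|\le N\gamma/C_j'$.

Letting $N\to\infty$, then $n\to\infty$, then $\gamma\to0$ gives $\limsup\Psi(\nu)/N\le p'$, uniformly in the allowed partitions. This is the upper bound in Theorem 1.

## 5. The Lower Bound

Fix $c$. A *history* is a $[-1,1]$-valued martingale $M$, together with a Brownian motion $W$ of the same filtration, having the following structure.

- $M$ runs through the stages $0,..,L$. At the end of stage $r-1$ it may jump, and its value is then called $b_r$.
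- A level $\kappa$ and a point $\tau$ of stage $\kappa$, with finitely many possible values, are known as soon as $b_1$ is. For a prescribed partition they are known from the outset.
- At $\tau$ the martingale *freezes*: it jumps from a value $\alpha$ to $\pm1$ and stays there.

Jumps at the same $t$ occur in the order of the stages. A history has the affine reward
$$R(\zeta,\lambda,\mu)=hEb_1+\sum_{r=0}^LR_r(\zeta)+\sum_{r=1}^L\lambda_r(Eb_r^2-c_r)+\sum_\ell\mu_\ell\big(\Pr(\kappa=\ell)-\epsilon_\ell\big),$$
$$R_r(\zeta)=E\big[b_{r+1}(W_{c_{r+1}}-W_{c_r})\big]+E[T_\kappa s(\alpha);\kappa=r]+\tfrac12\int_{c_r}^{c_{r+1}}\zeta\,(EM_t^2-t)\,dt .$$

**Lemma 2.** *For every $(\zeta,\lambda,\mu)$ some history has $R(\zeta,\lambda,\mu)=\mathcal P$.*

*Proof.* Let $\Phi(t,\cdot)=P^{[t,t_1]}_\zeta f$, with $t_0<t_1$ and $|x|<1$. Start $dY=\zeta\Phi'\,dt+dW$ at time $t_0$ from a point where $\Phi'=x$, and put $M=\Phi'(t,Y)$. By (4) and Itô's formula $dM=\Phi''dW$, and $\hat\Phi(t,M)=\Phi-MY$ has drift $-\Phi''-\frac12\zeta(M^2-1)$. Integrating to $t<t_1$ and letting $t\uparrow t_1$ gives
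$$\widehat{P_\zeta f}(x)=E\Big[M_{t_1}(W_{t_1}-W_{t_0})+\tfrac12\int_{t_0}^{t_1}\zeta\,(M_t^2-1)\,dt+\hat f(M_{t_1})\Big]. \tag{8}$$
If $|x|=1$ or $t_0=t_1$, this holds with constant $M$.

Next, $\widehat{K_\lambda f}$ is the least concave majorant of $\hat f(b)+\lambda(b^2-1)$. Its value is therefore attained on average by a mean-preserving jump to at most two points. Likewise, the transform of $\max_\ell(K_{\lambda_1}\phi_1^\ell+\mu_\ell)$ is the least concave majorant of $\max_\ell[\hat\phi^\ell_1(b)+\lambda_1(b^2-1)+\mu_\ell]$. In the selected case, let $\kappa$ be the maximising level after this jump. In the prescribed case, draw $\kappa$ initially with probabilities $\epsilon_\ell$.

Start from a maximiser of $hx+\hat\Phi(0,x)$, where $\Phi$ belongs to stage 0, and alternate diffusions and jumps. Freeze at the first point of stage $\kappa$ where $\zeta>\beta_\kappa$, or else at the end of that stage. Adding the identities and using $\hat f_T=Ts$ gives $R=\mathcal P$. ∎

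**Proposition 3.** *Let $B\ge2$ be an integer. Suppose that a history has $R\ge p'$ for all order parameters with $\zeta\le B$ and $|\lambda_r|,|\mu_\ell|\le B^2$. Then*
$$\liminf\mathbb EX/N\ge p'-C\log B/B,$$
*where $C$ depends only on the model and on a lower bound for $p'$.*

This implies the lower bound in Theorem 1. Suppose $\inf\mathcal P>-\infty$ at our $c$. The parameters in Proposition 3 form a convex, totally bounded subset of $L^1\times\mathbb R^{2L}$, on which all rewards are uniformly Lipschitz. By Lemma 2 there are finitely many histories whose largest reward is everywhere at least $\inf\mathcal P-1/B$. By the minimax theorem, some convex combination of their rewards has the same property. Drawing one of the histories at time 0 realises this combination. Now let $B\to\infty$.

To prove the proposition, put $\eta=B^{-2}$. Taking $\zeta=0$ and extreme multipliers in the hypothesis shows that
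$$|Eb_r^2-c_r|\le C\eta,\qquad|\Pr(\kappa=\ell)-\epsilon_\ell|\le C\eta. \tag{9}$$

The *type* at stage $r\ge1$ is $\theta=(\kappa,\tau,[b_1],..,[b_r])$. At stage 0 there is one type in the selected case, and the type is $\kappa$ in the prescribed case. Types of probability zero are discarded. For the types with $r=L+1$ choose counts $N\Pr(\theta)+O(1)$ summing to $N$. These induce counts at all earlier stages.

A *labelling* at stage $r$ assigns types to the sites with these counts. For $r\ge1$ it determines a partition and the vector $x$ of the values $[b_r]$. Its refinements to stage $r+1$ give precisely the vectors $x'$ that have a prescribed composition on each type.

For $r\ge1$ let $\bar x$ equal, on each type, the mean $\bar x_\theta$ of that composition. The martingale property gives $|\bar x_i-x_i|\le2\eta$ for large $N$. For $r=0$ let $\bar x=0$. Put
$$u=x'-\bar x,\qquad V_r=\mathsf T_r[H(u)],$$
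with $x'$ running over these vectors. The law of $V_r$ does not depend on the labelling.

**Lemma 4.** $\liminf\mathbb EV_r/N\ge\inf_{\zeta\le B}R_r(\zeta)-C\log B/B$.

*Proof.* We use two known results.

The first is the vector-spin Parisi formula [18, Theorem 1.1(3)], for a covariance function proportional to the squared trace of the overlap matrix. Let $\mathcal U\subset\mathbb R^D$ be finite, with $|u|^2=D\Delta'$ on $\mathcal U$. Then
$$\lim_N\frac1{BN}\mathbb E\log\sum_{u\in\mathcal U^{N/D}}e^{BH(u)}=\inf_\zeta\Big\{\frac1D\,\mathcal E_\zeta\Big[y\mapsto\frac1B\log\sum_{u\in\mathcal U}e^{By\cdot u}\Big](0)-\frac12\int_0^{\Delta'}t\zeta\,dt\Big\}, \tag{10}$$
over non-decreasing step functions $\zeta:[0,\Delta']\to[0,B]$.

The second is Shannon's covering lemma [19, Ch. 10], applied after quantising $Y$. Let $\xi$ be finite-valued, $Y$ integrable, and $Y_1,..,Y_n$ independent copies of $Y$. There is a set of at most $e^{n(I(\xi;Y)+o(1))}$ words $x'$, with compositions tending to the law of $\xi$, such that $E\max_{x'}\sum_ix'_iY_i\ge n(E[\xi Y]-o(1))$.

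*Blocks.* If all counts change by at most $\gamma N$, then $\mathbb EV_r/N$ changes by an amount that vanishes with $\gamma$. Indeed, admissible vectors can be converted, type by type, by adding, deleting or altering $O(\gamma N)$ coordinates. This changes $H$ by $O(\sqrt\gamma N\|J\|_{\rm op})$, and the fibres of the conversion lie in Hamming balls of radius $O(\gamma N)$.

We may therefore take $n$ large and assume that the sites form $N/D$ identical groups. Each group is a union of blocks of $n$ sites of a single type, and the composition prescribed for type $\theta$ is that of a word of length $n$. Let $\mathcal W_\theta$ be the set of words with this composition. All errors that vanish as $n\to\infty$ are absorbed in $C/B$.

*Codes.* Measure $t$ and $W$ from the start of stage $r$, and put $\Delta=c_{r+1}-c_r$. Condition the history on $\theta$. Let $t_\theta$ be the freezing point if $\theta$ has level $r$, and $\Delta$ otherwise. Set
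$$w_t=M_t-\bar x_\theta,\qquad Y=W_{t_\theta}+\int_0^{t_\theta}\zeta w_t\,dt .$$
We choose $\mathcal C_\theta\subset\mathcal W_\theta$ such that, for all non-decreasing $\zeta\le B$,
$$E\max_{x'\in\mathcal C_\theta}\sum_{i\le n}(x_i'-\bar x_\theta)Y_i\ge n\big(E[(b_{r+1}-\bar x_\theta)Y\,|\,\theta]-C/B\big). \tag{11}$$

If $\theta$ does not have level $r$, take $\mathcal C_\theta=\mathcal W_\theta$ and use the law of large numbers. Rounding costs $\eta E|Y|\le C/B$.

If $\theta$ has level $r$, apply the covering lemma with $\xi=b_{r+1}$ for each $\zeta$ in a finite $1/B$-net of these functions in $L^1$. Take the union of the resulting sets, and correct $o(n)$ letters of each word to obtain the exact composition. Since $Y$ is known before the freezing jump, $I(\xi;Y)\le s(\bar x_\theta)-E[s(\alpha)|\theta]+o(1)$. Hence
$$|\mathcal C_\theta|/|\mathcal W_\theta|\le e^{-n(E[s(\alpha)|\theta]-o(1))}.$$

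Let $\mathcal U$ be the product of the sets $\mathcal C_\theta-\bar x_\theta$ over the blocks of one group. Permute the sites within every block of level $r$ independently at random, which preserves the law of $H$. A given configuration of level $r$ lies in the permuted code with probability at most the product of the ratios above. Bounding a maximum by a sum and using Jensen's inequality, we get
$$\mathbb EV_r\ge\mathbb E\max_{\mathcal U^{N/D}}H+N\big(E[T_\kappa s(\alpha);\kappa=r]-C/B\big). \tag{12}$$

*Evaluation.* We apply (10) to the maximum in (12). Passing between sums and maxima costs at most $\log|\mathbb G|/B$ per site. By (9), $\Delta'=\Delta+O(\eta)$. The function $\max_{u\in\mathcal U}y\cdot u$ is $2\sqrt D$-Lipschitz. So replacing $\Delta'$ by $\Delta$, by cutting $\zeta$ or extending it by $B$, costs $O(\sqrt\eta+B\eta)$. The $\mathcal E_\zeta$ term then splits over blocks.

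In one block, the steps after $t_\theta$ give a function
$$f(y)\ge\max_u\Big[y\cdot u+\tfrac12|u|^2\int_{t_\theta}^\Delta\zeta\Big].$$
For the earlier steps, Itô's formula along $n$ independent copies of the history gives
$$\mathcal E_\zeta f(0)\ge Ef(Y_1,..,Y_n)-\frac n2\int_0^{t_\theta}\zeta\,E[w_t^2|\theta]\,dt.$$
Use (11) and $E[(b_{r+1}-\bar x_\theta)w_t|\theta]=E[w_t^2|\theta]$. The block contributes at least
$$E\Big[b_{r+1}W_\Delta+\tfrac12\int_0^\Delta\zeta w_t^2\,dt\ \Big|\ \theta\Big]-C/B$$
per site. Averaged over types, $Ew_t^2=EM_t^2-c_r+O(\eta)$ by (9). Together with the last terms of (10) and (12), this gives $R_r(\zeta)$ up to the stated error. ∎

The labelling reached at stage $r$ depends on the couplings, so Lemma 4 must be made uniform.

**Lemma 5.** *Let $1\le r\le L$ and $\gamma>0$. W.h.p., for all labellings at stage $r$ and all $|v|\le3\sqrt N$,*
$$\mathsf T_r[H(u)+v\cdot u]\ge\mathbb EV_r-\gamma N .$$

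*Proof.* Replace the maximum in $\mathsf T_r$ by a sum at a large fixed inverse temperature. This changes all values by an arbitrarily small multiple of $N$, and turns $V_r$ into a smooth convex function $V$ of $g$. We first show that $\mathrm{Var}\,V=o(N)$, by the spectral method of [20].

The gradient of $V$ is $(2N)^{-1/2}\langle u\otimes u\rangle$. Each further derivative acts on products of Gibbs weights through a signed kernel of bounded total mass. So $\nabla^kV$ is $N^{-k/2}$ times a signed combination, of total mass at most $C_k$, of tensors $\bigotimes_{j\le k}u^j\otimes u^j$.

Its expectation is invariant under the permutations $\pi$ of the sites that preserve types. Averaging over a uniform such $\pi$ and using Hölder's inequality,
$$\|\mathbb E\nabla^kV\|^2\le C_kN^{-k}\max_{u^1,..,u^k}E\prod_j(u^j\cdot\pi u^j)^2\le C_kN^{-k}\max_uE(u\cdot\pi u)^{2k}.$$
Since $u$ sums to zero on every type, $u\cdot\pi u$ has mean zero. It changes by $O(1)$ under a transposition, so Azuma's inequality bounds the right side by a constant depending only on $k$.

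The Hermite expansion gives, for every $k_0$,
$$\mathrm{Var}\,V\le\sum_{k=1}^{k_0}\frac{\|\mathbb E\nabla^kV\|^2}{k!}+\frac{\mathbb E|\nabla V|^2}{k_0}\le C_{k_0}+\frac{8N}{k_0}.$$
Hence $\mathrm{Var}\,V=o(N)$.

Paouris and Valettas [21] proved that a square-integrable convex function of a Gaussian vector satisfies $\Pr(V<\mathbb EV-t\sqrt{\mathrm{Var}\,V})\le e^{-t^2/C}$ for $t>1$, with $C$ universal. So for any $\gamma'>0$, the event $V<\mathbb EV-\gamma'N$ has probability smaller than every exponential in $N$.

Finally,
$$v\cdot u\ge-\gamma'N-\frac{(v\cdot u)^2}{4\gamma'N}.$$
Adding the last term to $H(u)$ amounts to shifting $g$ by a matrix $g'$ with $\|g'\|^2=O(N)$. By the Cauchy–Schwarz inequality, such a shift raises a probability $\rho$ to at most $e^{\|g'\|^2/2}\sqrt\rho$. For fixed $v$, the failure probability is thus still smaller than every exponential. A union bound over the $e^{O(N)}$ labellings and a $\gamma'\sqrt N$-net of vectors $v$ completes the proof. ∎

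*Proof of Proposition 3.* Take $\gamma=\eta$ in Lemma 5. We claim that for every labelling at a stage $r\ge1$, with the slower spins set to their values in $x$,
$$X_r\ge H(x)+NhEb_1+\sum_{k=r}^L\mathbb EV_k-C\eta N .$$
For $r=L+1$ this holds because the counts fix the magnetisation. For the step from $r+1$ to $r$, restrict the sum in (1) to the prescribed compositions and choose the best refinement for each term. Then write
$$H(x')=H(\bar x)+J\bar x\cdot u+H(u),$$
and use $H(\bar x)\ge H(x)-C\eta N$ and Lemma 5 with $v=J\bar x$. This proves the claim.

At $r=1$, maximise over the refinements of a labelling at stage 0. This turns $H(x)$ into $V_0$, which concentrates. By Lemma 4 and the hypothesis at $\lambda=\mu=0$, w.h.p. the resulting partition has $X_1\ge N(p'-C\log B/B)$.

By (9), it becomes an allowed partition after at most $C\eta N$ sites are moved. This changes $X_1$ by $O(\sqrt\eta N)$, because setting those spins to $+1$ changes $\mathcal H$ uniformly by that much. ∎

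## 6. Nearly Equal Temperatures

We now prove Theorem 2. Write $\Gamma(t)=Ea_t^2$, so that $U'=t-\Gamma$. Since $U'(0)\le0<U'(1)$, we have $q<1$ and $\Gamma(q)=q$. As the Parisi measure is carried by minimisers of $U$, we also have $\int_0^q\zeta^*(\Gamma-t)\,dt=0$.

For $t\ge q$ we have $da=\beta(1-a^2)\,dW$. Hence, for each of our three events $A$,
$$\frac d{dt}E[s(a_t);A]=-\tfrac12\beta^2(\Gamma_A-\Gamma),\qquad\partial_c\Sigma(A,c)=\tfrac12\beta^2\big(c-\Gamma_A(c)\big), \tag{13}$$
where $\Gamma_A(t)=\epsilon+E[a_t^2;A^c]$.

*Ordering of the slopes.* For $q\le t\le c$, the quantity $E[s(a_c)|a_t=x]$ is the conditional entropy of a spin of mean $x$ observed through a Gaussian channel. It is jointly continuous in $c-t$ and $x$. As a function of $x$ it is even and concave, positive and analytic on $(-1,1)$, and zero at $\pm1$. It is therefore strictly decreasing in $|x|$.

So among events of probability $\epsilon$ known at $q$, those defining $\Sigma_-$ and $\Sigma_+$ minimise and maximise $\Sigma(A,c)$ for every $c$. If $q>0$, then $Y_q$ has a density and the three slopes are distinct. If $q=0$ they coincide. Their positivity is clear from (5).

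If $q=0$, then $\zeta^*=\beta$ and $\Gamma(0)=0$, which forces $h=0$. Then $\Gamma(t)\sim\beta^2t$, and minimality of $U(0)$ forces $\beta\le1$. Conversely, for $h=0$ and $\beta\le1$ one has $\zeta^*=\beta$ and $\Gamma(t)<t$ for $t>0$, so $q=0$.

*Lower bound.* Let $c_1=q$, and let $c_2$ minimise $\Sigma(A,\cdot)$. By (13) this minimiser is interior, so $\Gamma_A(c_2)=c_2$. The minimising properties of $q$ and $c_2$ and the intermediate value theorem give $\tau_1\in[q,c_2]$ and $\tau_2\in[c_2,1]$ with
$$\int_q^{\tau_1}(\Gamma-t)\,dt+\int_{\tau_1}^{c_2}(\Gamma_A-t)\,dt=0,\qquad\int_{c_2}^{\tau_2}(\Gamma_A-t)\,dt+\int_{\tau_2}^1(1-t)\,dt=0. \tag{14}$$

Consider the history that follows $a_t$, has level 1 on $A$ and level 2 otherwise, and freezes at $\tau_\kappa$. The multiplier terms of its reward vanish. By (14) and the same minimising properties,
$$\int_t^{c_{r+1}}(EM^2_{t'}-t')\,dt'\ge0\qquad\text{for all $t$ in stage $r$},\quad r=0,1,2.$$
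Hence $R\ge R(0,0,0)$ for all order parameters.

At $\delta=0$, equation (14) gives $R(0,0,0)=R(\zeta^*,0,0)$, and this equals $p$ by the computation (8). By (13) and (14), the coefficient of $\delta$ in $R$ is
$$E[s(a_{\tau_1});A]=E[s(a_{c_2});A]+\tfrac12\beta^2\int_{\tau_1}^{c_2}(\Gamma_A-\Gamma)\,dt=\Sigma(A).$$
Proposition 3 now gives $p^{\rm fix}\ge p+\delta\Sigma_0$ and $p^{\rm sel}\ge p+\delta\Sigma_\pm$.

*Upper bound.* Perturb $\zeta^*$ by $\chi$ and $\Phi(t',\cdot)$ by $w$, where $\chi$, $w$ and $w'$ are uniformly $O(\rho)$. Subtracting the two equations (4), Duhamel's formula and Gronwall's lemma show that $\Phi$ and $\Phi'$ change by $O(\rho)$. By Itô's formula the change in $\Phi(t,Y_t)$ is then
$$E\Big[w(Y_{t'})-\tfrac12\int_t^{t'}\chi\,(1-a^2)\ \Big|\ Y_t\Big]+O(\rho^2). \tag{15}$$

Fix $q'\in(q,1)$. If $c_1>q'$, take $\lambda=\mu=0$ and $\zeta=\zeta^*+\rho1_{[q,c_1)}$. Then
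$$\mathcal P=p-\tfrac12\rho\,[U(c_1)-U(q)]+O(\rho^2+|\delta|).$$
For a small fixed $\rho>0$ and small $\delta$, this is below $p$ by a constant. Such $c_1$ can therefore be discarded.

Let $c_1\le q'$. If $\delta>0$, choose any $c\in[q',1]$. If $\delta<0$, choose $c=\max(c_2,q')$. Take $\lambda=0$, $\mu_2=0$, and
$$\zeta=\zeta^*\wedge\beta_1\ \text{ on }[0,q'),\qquad\zeta=\beta_1\ \text{ on }[q',c),\qquad\zeta=\beta\ \text{ on }[c,1].$$
This is admissible, since it can drop only at $c_2$. Using $P_{\zeta\wedge\beta_1}f_{T_1}\ge f_{T_1}$ we find
$$\phi^1_1\le P_\zeta^{[c_1,c]}f_{T_1},\qquad\phi^2_1=P_\zeta^{[c_1,c]}f_T .$$
Moreover $\max(Pf,P\tilde f)\le P\max(f,\tilde f)$, so the maximum in $\mathcal P^{\rm sel}$ may be moved from $c_1$ to $q'$.

Now apply (15) on $[q',c]$ and on $[0,q']$, with $f_{T_1}-f_T=\delta\,s(\tanh\beta y)+O(\delta^2)$. Uniformly in $c$,
$$\mathcal P^{\rm sel}\le p+E\big(\delta\,E[s(a_c)|Y_{q'}]+\mu_1\big)_+-\epsilon\mu_1+\tfrac12\int(\zeta-\zeta^*)(\Gamma-t)\,dt+O(\delta^2),$$
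provided $|\mu_1|\le|\delta|\log2$. The minimum over such $\mu_1$ of the two middle terms is $\max_A\delta E[s(a_c);A]$. Here $A$ runs over events of probability $\epsilon$ determined by $Y_{q'}$ and independent randomness. For $\mathcal P^{\rm fix}$ these two terms are replaced by $\delta\epsilon Es(a_c)$.

Below the top of the support of the Parisi measure we have $\zeta^*<\beta$, so $\zeta-\zeta^*$ has $L^1$ norm $o(\delta)$ there. At the top of the support $U$ equals $U(q)$. The integral term is therefore
$$\tfrac12\beta^2\delta\,[U(c)-U(q)]+O\big((q'-q)|\delta|\big)+o(\delta).$$

Altogether $\mathcal P^{\rm sel}\le p+\max_A\delta\,\Sigma(A,c)$, with $A$ now known at $q$. The same bound holds for $\mathcal P^{\rm fix}$ with $A$ independent of $Y$. In both, the error divided by $|\delta|$ vanishes uniformly as $\delta\to0$ and then $q'\downarrow q$. For $\delta>0$ we choose the minimising $c$. For $\delta<0$ we use $\Sigma(A,c)\ge\Sigma(A)$. Both cases match the lower bound. ∎

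## 7. Discussion

In Theorem 1 each level occupies its own range of overlaps, and the range before the first level is used to select the clusters. A level need not be ergodic, since $\zeta$ may increase within its stage. A slower level need not be hotter, since $\zeta$ may drop between stages.

Near equal temperatures a simple rule is optimal to first order. In the one-site description, a hot slow cluster takes the least magnetised spins and a cold one takes the most magnetised. In zero field this produces a kink in the free energy at $T_1=T_2$ exactly in the spin glass phase.

Coolen and van Mourik asked whether slow clusters survive above $T_{\rm sg}$. In zero field, our corollary shows that no extensive cluster is distinguished there by its entropy. Since $\Sigma_->0$, it also shows that no extensive cluster of the Gibbs state has vanishing entropy per spin, at any positive temperature or field. This agrees with the vanishing cluster sizes found in [5].

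Several points need further investigation. We have not shown that optimal order parameters exist, or that they describe the overlaps. By (3), the $\Sigma_\pm$ are the limits of the extreme Rényi entropies as $m\to1$ from either side, but we do not claim that Shannon entropies attain them when $q>0$. Our results are static and say nothing about the flip rates measured in [5]. Finally, the proof uses the fact that $H$ is quadratic, so selection in $p$-spin models with one step of replica symmetry breaking is not covered.
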